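# Exact Conservative Learning Without Prudence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner identifies a family of languages *exactly* if it learns every member from positive data and learns nothing else. Kapur and Bilardi characterized exact learning of indexed families by four types of conservative learners, assuming that the learner is prudent. We remove this assumption. For each of the four types, exact learnability is characterized for an arbitrary family of recursively enumerable languages and an arbitrary set of permitted guesses, on texts that may contain pauses. Characterizations of all four types follow for the original setting of recursive languages and pause-free texts, and the prudent characterization is recovered as a special case. In that setting, once prudence is dropped, neither consistency nor responsiveness restricts exact conservative learning, but their conjunction does. Finally, permitting a single guessed language outside the family can turn exact learnability from an arithmetical property into a $\Sigma^1_1$-complete one.

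## 1 Introduction

In the model of Gold (1967), a learner reads the strings of an unknown language and must converge to a description of it. Angluin (1980) characterized the indexed families that can be learned in this way. She also introduced *conservative* learners, which abandon a guess only when the data contradict it. Kapur & Bilardi (1990) characterized the families that such learners identify exactly, with or without consistency and responsiveness, by means of computable least upper bound functions. Their theorem concerns *prudent* learners, which learn every language they guess. For these learners exactness is a matter of never naming an unwanted language. Other learners may name such a language, and must then fail to learn it on some text.

Later work extended the theory in several directions. Lange & Zeugmann (1993) and Zeugmann, Lange & Kapur (1995) characterized conservative learning of indexed families and studied its dependence on the hypothesis space. (Their term "exact" refers to the choice of hypothesis space and differs from ours.) De Jongh & Kanazawa (1996) gave a characterization for indexed families of r.e. languages, and Berger et al. (2020) obtained further normal forms for learners of indexed families. These results concern families *contained in* the family that a learner identifies. For unconstrained learners, exactness is understood: a learnable family is exactly learnable if and only if it has a $\Pi^1_1$ set of indices (see Osherson, Stob & Weinstein, 1986). We know of no earlier characterization for conservative learners that need not be prudent.

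After fixing notation in Section 2, we show in Section 3 that the criterion for unconstrained learners does not carry over. Conservativeness imposes an additional condition on the finite languages of the family.

Section 4 contains the main theorem. It assumes no prudence, no enumeration of the family and no decidability of its members, and it allows the guesses to be confined to any set of indices. Its new ingredient is *evasiveness*: each unwanted language can be listed so that, at every step, the least upper bound function offers an alternative to it. We construct one learner that follows such alternatives on a suitable text for each unwanted language, and still succeeds on every text for every wanted one. We then derive explicit characterizations by tell-tale sets.

In Section 5, we compare the resulting classes with the prudent ones. We also show that the condition in the main theorem cannot be replaced by an arithmetical one, even for indexed families.

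## 2 Background

We identify strings with the natural numbers $N$, and write $Z_+$ for the positive integers and $\subset$ for proper inclusion. For an *index* $I\in Z_+$, $W_I$ is the language accepted by the $I$th Turing machine. The index is *total* if this machine always halts and $W_I\neq\emptyset$. We take $W_I=\emptyset$ when $I$ is $0$ or an undefined expression.

A *family* is any collection of non-empty r.e. languages. It is *indexed* if it is given by a recursive enumeration of total indices. Let $\Delta$ be the class of non-empty finite sets, coded canonically, and let $\Delta_F$ consist of those contained in some member of $F$. A *listing* of a language is a finite or infinite sequence in which each of its elements, and nothing else, occurs exactly once.

A *text* is an infinite sequence of strings and pause symbols $\#$. The *content* of a sequence is the set of strings in it, and a text is *for* its content. Kapur and Bilardi use *pause-free* texts. The distinction affects exact learning, so we treat both kinds.

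An *inductive inference machine (IIM)* is a partial recursive function $M$ from non-empty finite sequences to $Z_+\cup\{0\}$, with domain closed under non-empty prefixes. Its output at stage $n$ on a text $t$ is $M(\bar t_n)$, where $\bar t_n$ is the prefix of length $n$. Non-zero outputs are *guesses*. The machine *learns* $L$ if, on every text for $L$, it outputs an index $I$ for $L$ at some stage and outputs $I$ or $0$ at every later stage. The non-empty languages that $M$ learns form LEARN$(M)$, and those that it guesses form GUESS$(M)$. It learns $F$ *exactly* if $F=\text{LEARN}(M)$. We call $M$

- *conservative* if $M(\sigma a)=M(\sigma)$ whenever $M(\sigma)$ is a guess and $content(\sigma a)\subseteq W_{M(\sigma)}$;
- *consistent* if $content(\sigma)\subseteq W_{M(\sigma)}$ whenever $M(\sigma)$ is a guess;
- *responsive* if $M(\sigma)$ is a guess whenever $content(\sigma)\in\Delta_{\text{GUESS}(M)}$;
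- *prudent* if LEARN$(M)$ = GUESS$(M)$.

Every conservative IIM has *type 0*. It has *type 1* if it is also consistent, *type 2* if it is also responsive, and *type 3* if it is both. A conservative IIM never abandons a guess that contains the language being presented. Hence it learns $L$ if and only if it outputs an index for $L$ at least once on every text for $L$.

We use three facts from recursion theory (Rogers, 1967).

- The set $\{e: W_e\text{ is finite}\}$ is not $\Pi^0_2$.
- The $\Sigma^1_1$ relations are closed under number quantifiers, and every $\Sigma^1_1$ set of infinite sequences is the projection of the set of infinite branches of a recursive tree of pairs of sequences.
- There is a uniformly recursive sequence of non-empty trees $Y_e$ on $N$ such that $\{e:Y_e\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete.

The result to be generalized is the following.

**Theorem 1.** (Kapur & Bilardi (1990)) Let $F$ be an indexed family and $X\in\{0,1,2,3\}$. Some prudent IIM of type $X$ with total guesses learns exactly $F$ from pause-free texts if and only if there is a partial recursive $f$ with the following properties. For $S\in\Delta_F$ and $k\in Z_+$, the value $I=f(S,k)$ is $0$ or a total index for a member of $F$, and no $L\in F$ satisfies $S\subseteq L\subset W_I$. If $X$ is odd and $I\ne0$, then $S\subseteq W_I$. If $X\geq2$, then $I\neq0$. Finally, each $L\in F$ equals $W_{f(S,k)}$ for some $S\subseteq L$ and some $k$.

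## 3 Variants of Exact Conservative Learning

We first name the classes to be compared.

**Definition 1.** Consider IIMs of type $X$ whose guesses are total indices. On pause-free texts, $\Phi_X$ is the class of families contained in LEARN$(M)$ for such an IIM $M$, and $\Phi_X^e$ is the class of families learned exactly by one. Requiring prudence as well as exactness gives $\Phi_X^{ep}$. The counterpart of $\Phi_X^e$ for texts with pauses is $\Phi_X^{e\#}$.

**Definition 2.** A family $F$ is *admissible* if $\{I:W_I\in F\}$ is $\Pi^1_1$ and $F\cap\Delta$ is $\Pi^0_2$.

**Theorem 2.** For either kind of text, if $M$ is conservative then LEARN$(M)$ is admissible. Moreover, some indexed family in $\Phi_3$ is not admissible.

**Proof.** The statement that $W_I\ne\emptyset$ and $M$ outputs an index for $W_I$ on every text for $W_I$ is $\Pi^1_1$. We claim that $M$ learns $D\in\Delta$ if and only if the following hold for every $\sigma$ with content $D$:

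(i) $D\subset W_{M(\sigma)}$ is false;

(ii) for some $n$, every $\tau$ of length $n$ with $content(\tau)\subseteq D$ satisfies $D\subseteq W_{M(\sigma\tau)}$.

If both hold, then on each text for $D$ some guess made after all of $D$ has appeared contains $D$, and by (i) it equals $D$. Conversely, let $M$ learn $D$. A violation of (i) would be retained forever on a text for $D$. For (ii), the sequences $\tau$ with $content(\tau)\subseteq D$ and $W_{M(\sigma\tau)}\neq D$ are closed under prefixes, by conservativeness. They form a finitely branching tree with no infinite branch, which is finite by König's lemma. This proves the claim, and the condition in it is $\Pi^0_2$.

For the second assertion, let $L_{e,s}$ consist of $\langle e,0\rangle$ together with $\langle e,u\rangle$, where $u>s$ is the first step after $s$ at which a new element enters $W_e$, if there is such a step. These languages form an indexed family $F_A$. Guessing the content of the input shows that $F_A\in\Phi_3$. But $\{\langle e,0\rangle\}\in F_A$ if and only if $W_e$ is finite, so $F_A\cap\Delta$ is not $\Pi^0_2$. □

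Kapur and Bilardi asked whether every indexed family in $\Phi_X$ belongs to $\Phi_X^{ep}$. The separations of Lange & Zeugmann (1993) give a negative answer. The family $F_A$ shows that the answer remains negative when prudence is dropped and arbitrary r.e. indices may be guessed.

## 4 Characterization of Exact Conservative Learning

The function of Theorem 1 needs two changes. Its values may now name languages outside $F$. Also, when a guess is not decidable, the learner needs enumerable evidence that it is wrong. The idea of supplementing tell-tales by such evidence goes back to de Jongh & Kanazawa (1996).

For a partial recursive $f:\Delta\times Z_+\to Z_+\cup\{0\}$, let $G(f)$ be the family of non-empty languages $W_{f(S,k)}$. Put $\Delta^X=\Delta_F$ for $X=0,1$, and $\Delta^X=\Delta_{F\cup G(f)}$ for $X=2,3$.

**Definition 3.** The function $f$ is a *bounding function of type $X$* for $F$ if there is an r.e. set $R\subseteq Z_+\times\Delta$, with $E\not\subseteq W_I$ for all $(I,E)\in R$, such that the following hold.

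(B1) For $S\in\Delta^X$, every $f(S,k)$ is defined, and it is non-zero if $X\geq2$.

(B2) If $f(S,k)=I\neq0$ and $S\subseteq L\in F$, then either $W_I=L$ or $(I,E)\in R$ for some $E\subseteq L$.

(B3) If $X$ is odd and $f(S,k)=I\neq0$, then $S\subseteq W_I$, and $(I,E)\in R$ for every $E\in\Delta^X$ with $S\subseteq E\not\subseteq W_I$.

It is *full-range* if each $L\in F$ equals $W_{f(S,k)}$ for some $S\subseteq L$ and some $k$.

Condition (B2) implies the least upper bound property:
$$\text{no }L\in F\text{ satisfies }S\subseteq L\subset W_{f(S,k)}.\tag{1}$$
If all non-zero values of $f$ are total, we may let $R$ consist of all $(I,E)$ such that $I$ is one of these values and $E\not\subseteq W_I$. Then (B2) reduces to (1), and (B3) reduces to its first clause.

**Definition 4.** The function $f$ is *evasive* for $F$ if every non-empty r.e. language $L\notin F$ has a listing $x_1,x_2,\ldots$ such that, for each $i$, some $k_i$ satisfies
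$$W_{f(\{x_1,\ldots,x_i\},k_i)}\neq L.$$
It is *strongly evasive* if the listing can always be chosen so that, in addition, $W_{f(\{x_1\},k)}\neq L$ for all $k$.

We can now state the main theorem, in which texts may contain pauses.

**Theorem 3.** Let $F$ be any family, $J$ any set of indices, and $X\in\{0,1,2,3\}$. The following are equivalent.

(i) Some IIM of type $X$, all of whose guesses lie in $J$, learns exactly $F$.

(ii) $F$ is admissible and has a full-range, evasive bounding function of type $X$ with values in $J\cup\{0\}$.

**Proof.** Part (a) proves that (i) implies (ii). For the converse, part (b) reads the timing of a text as a sequence of instructions, and part (c) builds a learner that obeys them for as long as it safely can. Letting the text supply the function quantifier of a $\Pi^1_1$ definition is an idea from the theory of unconstrained exact learning (Osherson, Stob & Weinstein, 1986). Rule 3 in part (c) adapts the selection method of Angluin and of Kapur and Bilardi.

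(a) *From $M$ to a bounding function.* Let $M$ satisfy (i). By Theorem 2, $F$ is admissible. List all finite sequences with content $S$ as $\sigma_{S,1},\sigma_{S,2},\ldots$, uniformly in $S$, and set $f(S,k)=M(\sigma_{S,k})$. Put $(I,E)$ in $R$ if there are $\sigma$ and $a$ such that $M(\sigma)=I\neq0$, the output $M(\sigma a)$ is defined and differs from $I$, and $content(\sigma a)\subseteq E$. Conservativeness gives $E\not\subseteq W_I$. Considering the first change of output, we also have:

$(*)$ If $M(\sigma)=I\ne0$ and $M(\sigma\tau)$ is defined and differs from $I$, then $(I,content(\sigma\tau))\in R$.

For $X\leq1$, (B1) holds because a sequence with content in $\Delta_F$ begins a text for a language that $M$ learns. For $X\geq2$, it holds by responsiveness, since $F\cup G(f)\subseteq\text{GUESS}(M)$.

For (B2), extend $\sigma_{S,k}$ to a text for $L$. All sufficiently late outputs are indices for $L$, so $(*)$ applies if $W_I\neq L$. The late outputs on a text for $L$ also show that $f$ is full-range.

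For (B3), consistency gives $S\subseteq W_I$. Given $E$ as in (B3), let $\tau$ list $E$. Then $M(\sigma_{S,k}\tau)$ is defined by (B1) and differs from $I$ by consistency, so $(*)$ applies.

Finally, if $L\notin F$, there is a text for $L$ on which $M$ never outputs an index for $L$. List $L$ in order of first appearance in this text. Each initial set of the listing is the content of a prefix of the text, so $f$ is evasive.

(b) *From admissibility to instructions.* Assume (ii). Fix a recursive predicate $Q$ such that, for $S\in\Delta$,
$$S\in F\iff\forall m\,\exists r\;Q(S,m,r).$$
An infinite sequence $x=x_1,x_2,\ldots$ of strings has its content outside $F$ if and only if, for every $I$, either $content(x)\neq W_I$ or $W_I\notin F$. This condition is $\Sigma^1_1$. Hence there is a recursive tree $U$ of pairs of sequences such that
$$content(x)\notin F\iff\exists b\,\forall i\;(x_1,\ldots,x_i;\,b_1,\ldots,b_i)\in U.\tag{2}$$
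By shifting $b$ one place, we may assume that membership in $U$ does not depend on $b_1$.

Given a text, let $x_1,x_2,\ldots$ be its distinct strings in order of appearance, and let $S_i=\{x_1,\ldots,x_i\}$. Let $n_i$ be the stage at which $x_i$ first appears, with $n_0=0$. Decode the gap $n_i-n_{i-1}$ as a triple $(k_i,m_i,b_i)$, using a fixed recursive bijection from $Z_+$ to $Z_+\times N\times N$. A stage $n$ with content $S_i$ is *steered* if
$$(x_1,\ldots,x_i;\,b_1,\ldots,b_i)\in U\quad\text{and}\quad Q(S_i,m_i,r)\text{ is false for all }r\leq n.$$
This can be decided from the first $n$ symbols of the text.

Claim 1: *On a text for $L\in F$, only finitely many stages are steered.* If $L$ is infinite, then by (2) the pair $(x,b)$ leaves the tree $U$ and never returns. If $L$ is finite, the content is eventually a fixed $S_i=L$, and $Q(S_i,m_i,r)$ holds for some $r$.

Claim 2: *Let $L\notin F$, and let a listing $x_1,x_2,\ldots$ of $L$ and numbers $k_1,k_2,\ldots$ be given. Some text for $L$ yields these $x_i$ and $k_i$, and has every stage with non-empty content outside $F$ steered.* Choose $b$ by (2), first repeating the last string forever if the listing is finite. When $S_i\notin F$, choose $m_i$ so that $Q(S_i,m_i,r)$ is false for all $r$. Otherwise let $m_i=0$. Place the strings $x_i$ so that the gaps encode $(k_i,m_i,b_i)$, and fill all other positions with pauses. This text has the required properties.

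(c) *From a bounding function to $M'$.* At a stage $n$ with content $E\neq\emptyset$, a value $I=f(S,k)$ with $S\subseteq E$ is tested as follows. The value $0$ is always *rejected*. For even $X$, an index $I$ is rejected if some $(I,E')$ with $E'\subseteq E$ enters $R$ within $n$ steps, and otherwise it *survives*. For odd $X$, enumerate $W_I$ and $R$ in parallel. The index survives if $E\subseteq W_I$ is confirmed, and it is rejected if some $(I,E')\in R$ with $E'\subseteq E$ is found. These two outcomes exclude each other. The test has four properties.

(T1) If $E\subseteq W_I$, then $I$ survives.

(T2) If $E\in\Delta^X$, the test halts. For odd $X$ this follows from (B3).

(T3) If $X$ is odd and $I$ survives, then $E\subseteq W_I$.

(T4) On a text for $L\in F$, a value $f(S,k)$ with $S\subseteq L$ that is not an index for $L$ is rejected at all sufficiently late stages. This follows from (B2).

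Fix a recursive enumeration $(D_1,h_1),(D_2,h_2),\ldots$ of $\Delta\times Z_+$. The machine $M'$ outputs $0$ while the content is empty. At a stage $n$ with content $E=S_i$, it uses the first applicable rule.

1. If there is a previous output and it survives, repeat it.
2. If the stage is steered, output $f(E,k_i)$.
3. Test in order the values $f(D_j,h_j)$ with $j\leq n$ and $D_j\subseteq E$, and output the first that survives. If none does, output $f(E,1)$.

If a required computation diverges, so does $M'$. Every output made on non-empty content $E$ has the form $f(S,k)$ with $S\subseteq E$. In particular, all guesses lie in $J$.

*The machine has type $X$.* It is conservative by (T1) and rule 1. For odd $X$, it is consistent by (T3) and (B3). Since $\Delta^X$ is closed under non-empty subsets, (B1) and (T2) show that $M'$ is defined on every sequence with content in $\Delta^X$. For $X\geq2$, its output there is non-zero and $\Delta_{\text{GUESS}(M')}\subseteq\Delta^X$, so it is responsive.

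*The machine learns every $L\in F$.* Fix a text for $L$, and choose $j$ with $D_j\subseteq L=W_{f(D_j,h_j)}$. By Claim 1 and (T4), there is a stage $n^*\geq j$ from which on the following hold: no stage is steered; the content includes $D_j$; and every $f(D_r,h_r)$ with $r<j$ and $D_r\subseteq L$ is rejected unless it is an index for $L$. If rule 3 is used at such a stage, it outputs an index for $L$. Otherwise rule 1 is used at every stage from $n^*$ on. A single value then survives forever, and by (T4) it is an index for $L$.

*The machine learns no $L\notin F$.* Take the listing and the numbers $k_i$ given by evasiveness, and the text given by Claim 2. Suppose that $M'$ outputs an index for $L$ on this text. Consider the first such stage, and let its content be $S_i$. Rule 1 is excluded because the stage is the first, and rule 2 is excluded by the choice of $k_i$. So the stage is not steered, and Claim 2 gives $S_i\in F$. Hence $S_i\subset L$. The output is some $f(S,k)$ with $S\subseteq S_i\subset W_{f(S,k)}$, which contradicts (1). □

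The same construction applies without pauses.

**Corollary 1.** On pause-free texts, (i) implies (ii), and (ii) implies (i) provided that the function is strongly evasive. For $X=3$, (i) is equivalent to (ii) with a strongly evasive function.

**Proof.** Part (a) holds unchanged for pause-free sequences. Let $X=3$, and let $x_1$ begin the text on which $M$ never guesses $L$. If $M(x_1)$ is a guess, it is consistent and is therefore repeated on every sequence with content $\{x_1\}$. Otherwise, by responsiveness, no guess of $M$ contains $x_1$. In both cases no $f(\{x_1\},k)$ is an index for $L$.

Conversely, modify the text of Claim 2 by deleting the initial pauses and replacing the others by $x_1$. Among the triples, only $(k_1,m_1,b_1)$ can change. Since $U$ ignores $b_1$, the last argument of part (c) remains valid for $i\geq2$. For $i=1$, every output is some $f(\{x_1\},k)$, and strong evasiveness applies. □

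Theorem 1 is the case in which $J$ consists of the total indices for members of $F$. Indeed, its function, restricted to the r.e. set $\Delta_F\times Z_+$, is a full-range bounding function with values in $J\cup\{0\}$, and every such bounding function satisfies its conditions. Strong evasiveness is automatic, since no value names a language outside $F$. So is admissibility. The index set of $F$ is arithmetical, and $D\in F$ holds exactly when some $(S,k)$ satisfies $S\subseteq D\subseteq W_{f(S,k)}$ and none satisfies $S\subseteq D\subset W_{f(S,k)}$.

When the learner may abstain, evasiveness can always be arranged.

**Corollary 2.** Let $X\in\{0,1\}$, and consider IIMs of type $X$ with guesses in an arbitrary set $J$, on texts with pauses. A family is exactly learnable if and only if it is learnable and admissible.

**Proof.** Necessity is Theorem 2. Conversely, if $F\subseteq\text{LEARN}(M)$, the function that Theorem 3 gives for LEARN$(M)$ is also a full-range bounding function for $F$. Shift its second argument by one and set $f(S,1)=0$. The new function is evasive, and Theorem 3 applies. □

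For total guesses, evasiveness can be replaced by explicit conditions. A *tell-tale cover* of $F$ is an r.e. set $P$ of pairs $(T,I)$ with two properties. First, in each pair, $T\in\Delta$, $I$ is total, $T\subseteq W_I$, and no $L\in F$ satisfies $T\subseteq L\subset W_I$. Second, the *range* $H=\{W_I:(T,I)\in P\}$ includes $F$.

**Theorem 4.** (a) For $X=0,1,2$, $F\in\Phi_X^{e\#}$ if and only if $F$ is admissible and has a tell-tale cover.

(b) $F\in\Phi_3^{e\#}$ if and only if $F$ is admissible and has a tell-tale cover, with range $H$, such that $\Delta_H-F$ is r.e. and contains no inclusion-maximal member of $\Delta_H$.

**Proof.** For necessity, take $f$ from Theorem 3. The pairs $(S,f(S,k))$ with $S\subseteq W_{f(S,k)}$ form a cover. If $X=3$, its range is $H=G(f)$, and for $D\in\Delta_H$ every $W_{f(D,k)}$ contains $D$. By evasiveness and (1), such a $D$ lies outside $F$ if and only if $D\subset W_{f(D,k)}$ for some $k$. This gives both conditions in (b).

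For sufficiency, number all triples $(T,I,s)$ recursively by $k=2,3,\ldots$. Let $p(S,k)=I$ if triple $k$ is $(T,I,s)$, the pair $(T,I)$ enters $P$ within $s$ steps, and $T\subseteq S\subseteq W_I$. Let $p(S,k)=0$ otherwise, including when $k=1$. Then $p$ is recursive, satisfies (1), and is full-range. For each $S$, it vanishes for infinitely many $k$.

For $X\leq1$, take $f=p$. For $X=2$, replace each zero $p(S,k)$ by a total index for $\{1+\max S\}$. In both cases $f$ is a bounding function of the required type, and the choice $k_i=1$ shows that it is evasive.

For $X=3$, define $f$ only for $S$ in the r.e. set $\Delta_H$. Keep the non-zero values of $p$, and replace a zero $p(S,k)$ as follows. Search for $k-1$ steps for a confirmation that $S\in\Delta_H-F$, together with some $y\notin S$ such that $S\cup\{y\}\in\Delta_H$. Output a total index for $S\cup\{y\}$ if the search succeeds, and for $S$ otherwise. Property (1) is preserved, since $S\cup\{y\}$ is used only when $S\notin F$. Also $\Delta^3\subseteq\Delta_H$, so $f$ has type 3.

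To check evasiveness, let $L\notin F$ and take any listing of $L$. An initial set other than $L$ is handled by $k=1$. If $L$ is finite, either $f(L,1)$ is undefined, or a sufficiently large $k$ with $p(L,k)=0$ gives a proper superset of $L$. Theorem 3 now applies in all cases. □

Without pauses, singleton languages need separate attention, since each has only one text.

**Theorem 5.** (a) For $X=0,1,2$, $F\in\Phi_X^e$ if and only if $F$ is admissible, $F$ has a tell-tale cover, and $\{x:\{x\}\in F\}$ is a difference of two r.e. sets.

(b) If $F$ is admissible, $F$ has a tell-tale cover, and $\Delta-F$ is r.e., then $F\in\Phi_3^e$. The converse holds whenever $\Delta_F$ is recursive.

**Proof.** Corollary 1 and Theorem 3 give $\Phi_X^e\subseteq\Phi_X^{e\#}$, so the conditions of Theorem 4 are necessary. A conservative $M$ learns $\{x\}$ if and only if, on the text $x,x,\ldots$, some guess contains $x$ and no guess properly contains $\{x\}$. This completes necessity in (a). For the converse in (b), note that $\Delta-F=(\Delta-\Delta_F)\cup(\Delta_H-F)$.

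For sufficiency in (a), write $\{x:\{x\}\in F\}=B-C$ with $B$ and $C$ r.e. Number enumeration steps from 1, and define the uniformly recursive sets
$$V_x=\{x\}\cup\{x+s: x\text{ first enters }C\text{ at step }s\}.$$
On sets of size at least two, use the function constructed for Theorem 4(a). Let $f(\{x\},k)$ be a total index for $V_x$ if $x$ enters $B$ within $k$ steps. Otherwise let it be $0$ when $X\leq1$, and a total index for $\{x+1\}$ when $X=2$.

For sufficiency in (b), define
$$V_S=S\cup\{s+\max S: S\text{ first enters }\Delta-F\text{ at step }s\}.$$
Let $f(S,k)$ be a total index for $V_S$ if $|S|=1$ or $p(S,k)=0$, and let $f(S,k)=p(S,k)$ otherwise.

In both constructions an extra element is added only to a set outside $F$, so (1) holds and $f$ has the required type. Each singleton in $F$ is named by a value at that singleton. Any other $L\in F$ has a pair $(T,I)\in P$ with $W_I=L$, and $I$ is a value at every finite $S$ with $T\subseteq S\subseteq L$ and $|S|\geq2$. Thus $f$ is full-range.

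Let $L\notin F$, and list it with its maximum first if it is finite. Consider the values at $\{x_1\}$, and the values with $k=1$ at larger initial sets. Each is $0$, or names a member of $F$, or names a finite set with an element above the maximum of its argument. None of them names $L$. So $f$ is strongly evasive, and Corollary 1 applies. □

## 5 Prudence Restricts Exact Conservative Learners

Kapur and Bilardi proved that $\Phi_3^{ep}\subset\Phi_2^{ep}\subset\Phi_1^{ep}=\Phi_0^{ep}$, whereas the four classes $\Phi_X$ coincide. We now place the classes $\Phi_X^e$ between these, beginning with infinite languages. It is known that conservativeness does not restrict the learning of such languages (see Kinber & Stephan, 1995; Lange & Zeugmann, 1996), and the truncation of guesses used below is a standard device. The new conclusion is that exactness can be had at the same time.

**Theorem 6.** Let $F$ be a family of infinite languages such that $\{I:W_I\in F\}$ is $\Pi^1_1$. If some IIM with total guesses, conservative or not, learns every member of $F$, then $F\in\Phi_3^e$.

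**Proof.** Since $F\cap\Delta=\emptyset$, Theorem 5(b) reduces the task to finding a cover. Take such an IIM $M$ on pause-free texts, and make it repeat its last guess, if any, in place of $0$. By the locking sequence lemma (Blum & Blum, 1975), each $L\in F$ has a sequence $\sigma$ over $L$ such that $W_{M(\sigma)}=L$ and $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $L$.

For each $\sigma$ with $M(\sigma)=I\neq0$ and $content(\sigma)\subseteq W_I$, search for a $\tau$ over $W_I$ such that $M(\sigma\tau)$ is defined and differs from $I$. Pair $content(\sigma)$ with a total index for
$$V_\sigma=content(\sigma)\cup\{x\in W_I:\text{the search does not succeed within }x\text{ steps}\}.$$
If the search succeeds, $V_\sigma$ is finite and includes no member of $F$. Otherwise $V_\sigma=W_I$. In that case, if $content(\sigma)\subseteq L\subseteq W_I$ with $L\in F$, then $M$ converges to $I$ on a text for $L$, so $L=W_I$. Locking sequences show that every member of $F$ is some $V_\sigma$. □

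**Theorem 7.** $\Phi_3^e\subset\Phi_2^e=\Phi_1^e=\Phi_0^e\subset\Phi_0$, and $\Phi_X^{ep}\subset\Phi_X^e$ for every $X$. The class $\Phi_3^e$ is incomparable with each of $\Phi_0^{ep}$, $\Phi_1^{ep}$ and $\Phi_2^{ep}$. All separations are witnessed by indexed families.

**Proof.** The equalities follow from Theorem 5(a), the non-strict inclusions from the definitions, and $\Phi_0^e\neq\Phi_0$ from Theorem 2. Two examples give the rest.

($\Phi_3^e\not\subseteq\Phi_0^{ep}$) Let $F_B=\{L\times N:L\in F_A\}$. This indexed family is learned by guessing $D\times N$, where $D$ is the set of first coordinates seen. By Theorem 6, $F_B\in\Phi_3^e$. Suppose that it has a function $f$ as in Theorem 1, and put $A_e=\{\langle e,0\rangle\}\times N$. Consider the values $f(S,k)$ with $S\subseteq A_e\cap W_{f(S,k)}$. Each names a member of $F_B$ that includes $A_e$. By (1) and the full-range property, $A_e\in F_B$ if and only if there is such a value and none of them accepts a string outside $A_e$. This makes $\{e:W_e\text{ is finite}\}$ a difference of r.e. sets, a contradiction.

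($\Phi_2^{ep}\not\subseteq\Phi_3^e$) Let $K$ be r.e. and not recursive, and let
$$F_C=\{\{2e,2e+1\}:e\in N\}\cup\{\{2e\}:e\in K\}.$$
For non-empty $S\subseteq\{2e,2e+1\}$, let $f(S,k)$ name $\{2e,2e+1\}$ if $2e+1\in S$. Let $f(\{2e\},k)$ name $\{2e\}$ if $e$ enters $K$ within $k$ steps, and $\{2e+2,2e+3\}$ otherwise. Theorem 1 gives $F_C\in\Phi_2^{ep}$. Since $\Delta_{F_C}$ is recursive and $\Delta-F_C$ is not r.e., Theorem 5(b) gives $F_C\notin\Phi_3^e$. □

The condition in Theorem 1 is arithmetical in an index for the family, as is ordinary learnability of a uniformly r.e. family (Beros, 2014). Evasiveness instead quantifies over infinite listings. Our last result shows that such a quantifier cannot be avoided in Theorem 3.

**Theorem 8.** There are a recursive language $L_0$ and indexed families $F_e$, given uniformly in $e$, for which the following set is $\Sigma^1_1$-complete, for either kind of text: the set of $e$ such that $F_e$ is learned exactly by an IIM of type 3 whose guesses are total indices for members of $F_e\cup\{L_0\}$.

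**Proof.** Take the trees $Y_e$ of Section 2. Code a node $\rho$ by $c(\rho)=2\prod_j q_j^{\rho_j+1}$, where $q_j$ is the $j$th odd prime. Write $[0,a)$ for $\{x\in N:x<a\}$. Let $\Gamma_e$ consist of the sets of the two forms
$$[0,a)\cup\{c(\rho)\}\qquad\text{and}\qquad[0,a)\cup\{c(\rho),c(\rho')\},$$
where $\rho\in Y_e$, $a<c(\rho)$, and $\rho'$ is a child of $\rho$ in $Y_e$. Membership in $\Gamma_e$ is uniformly decidable. No member is an initial segment of $N$.

Claim 1: *$Y_e$ has an infinite branch if and only if $N$ has a listing whose initial sets all lie in $\Gamma_e$.* Given a branch $\rho^0,\rho^1,\ldots$, list $c(\rho^0)$ first. For $j=0,1,\ldots$, list $c(\rho^{j+1})$ and then, in increasing order, the missing numbers below $c(\rho^j)$. Every initial set has one of the two forms.

Conversely, along such a listing the maximum always codes a node of $Y_e$, and it increases infinitely often. When it increases, deleting the new maximum leaves the previous set, which is not an initial segment. So the new set has the second form, and the new maximum codes a child of the node coded by the old one. This yields an infinite branch and proves the claim.

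Now let the strings be the disjoint union of $L_0=N$ and a set of *markers* $(C,j)\in\Delta\times N$, coded recursively. Put $Z_{C,i}=\{(C,j):j\geq i\}$. Let $F_e$ consist of the languages
$$C\cup Z_{C,0}\qquad\text{and}\qquad D\cup Z_{C,i},$$
where $C\in\Gamma_e$, $D\subset C$ (possibly empty), and $i\in N$. This is an indexed family of infinite languages, and is therefore admissible.

Claim 2: *If the required IIM exists, then $Y_e$ has an infinite branch.* Take $f$ from Theorem 3 or Corollary 1. Let $S\subseteq L_0$ be non-empty, finite and outside $\Gamma_e$. No member of $F_e$ is minimal among those containing $S$. Indeed, $D\cup Z_{C,i}$ can be reduced to $D\cup Z_{C,i+1}$, and $C\cup Z_{C,0}$ can be reduced to $S\cup Z_{C,0}$. By (1) and (B3), every non-zero $f(S,k)$ is therefore an index for $L_0$.

The root has code 2, so $\{0,2\}\in\Gamma_e$ and $\{0\}\in\Delta_{F_e}-\Gamma_e$. Hence $L_0\in G(f)$. By (B1), $f$ is then defined and non-zero on all non-empty finite subsets of $L_0$. The listing of $L_0$ given by evasiveness must consequently have all its initial sets in $\Gamma_e$, and Claim 1 applies.

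Claim 3: *If $Y_e$ has an infinite branch, then the required IIM exists.* Define $f$ on $\Delta_{F_e\cup\{L_0\}}$, with total values independent of $k$. For $S\subseteq L_0$, it names $S\cup Z_{S,0}$ if $S\in\Gamma_e$, and $L_0$ otherwise. If $S$ contains markers, they all have the same first component $C$. Let $i$ be their least second component and let $D=S\cap L_0$. Then $f$ names $C\cup Z_{C,0}$ if $D=C$, and $D\cup Z_{C,i}$ otherwise.

No member of $F_e$ is contained in $L_0$, and every other value is minimal among the members of $F_e$ containing its argument. So $f$ is a bounding function of type 3. It is full-range, as the arguments $C$ and $D\cup\{(C,i)\}$ show. The only language outside $F_e$ that it names is $L_0$, and the listing of Claim 1 makes it strongly evasive. Theorem 3 and Corollary 1 supply the IIM.

The set in the statement thus equals $\{e:Y_e\text{ has an infinite branch}\}$. □

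One case is left open. For types 0, 1 and 2 on pause-free texts, Theorem 1 covers guesses within the family and Theorem 5 covers unrestricted total guesses. For an arbitrary set $J$, Corollary 1 gives a necessary condition and a sufficient one, which differ only in their demand on the first string of a listing.
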